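# The turnover of rate-optimal high-dimensional portfolios: a multiscale linear programming model and a log log T law

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much trading estimation error forces on a mean-variance investor with $p$ assets and $T$ periods. Returns are sub-Gaussian at scale $\sigma$, and their covariance matrix is constant but may be arbitrarily ill-conditioned. Expected returns drift, so that the unknown optimal portfolio has gross exposure at most $G$ and turnover at most $V\ge G$. We use linear programming to estimate the optimal *trades* at several time scales. Given $G$ but not $V$, the resulting strategy has expected turnover $O(V\log\log T)$ for every $p$. Its expected utility loss is $O(\sigma\sqrt{TGV\log(pT)})$, plus explicit terms for the covariance error and a one-period delay. Both orders are optimal in the worst case over covariance matrices, provided that $p\ge T^2$ is polynomial in $T$, the signal-to-noise ratio is at least a power of $T$, and $2\sigma^2GV\le T$. In that regime, every strategy with rate-optimal loss must trade a factor of order $\log\log T$ more than $V$ in some market. We also determine the order of the trade-off between loss and turnover.

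*Keywords:* Investment analysis; High-dimensional portfolio selection; Turnover; $\ell_1$ minimization; Minimax optimality

## 1. Introduction

An estimated portfolio changes for two reasons: the market changes, and the estimation error changes. Only the first is worth paying transaction costs for. The second is one reason why optimized portfolios compare poorly with equal weighting (DeMiguel et al., 2009). It cannot be avoided by freezing the estimate, because a frozen estimate goes stale when the parameters drift.

Pun and Wong (2019) address estimation error in high dimensions with the linear programming optimal (LPO) portfolio. Building on Candès and Tao (2007) and Cai and Liu (2011), they estimate the effective parameter $\eta=\Sigma^{-1}\beta$ directly by constrained $\ell_1$ minimization, and they prove consistency in a stationary market. The limitation they single out is turnover: the selected stocks keep changing as the sampling window rolls forward. They suggest controlling false positives, and mention transaction cost regularization (Olivares-Nadal and DeMiguel, 2018). This raises a basic question. Can an investor follow a moving high-dimensional optimal portfolio at the best statistical rate while trading about as little as an oracle who knows it?

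Three lines of work give partial answers. Mirror descent tracks a moving target with regret of order $\sqrt{TGV}$, up to scale and logarithmic factors (Herbster and Warmuth, 2001; Cesa-Bianchi et al., 2012), and switching costs can be included (Zhang et al., 2021). These analyses control trading only at the same square-root order, which exceeds $V$ by the factor $\sqrt{TG/V}$.

Algorithms for chasing convex functions do compare movement with that of an oracle. Their guarantees lose a factor polynomial in the dimension (Sellke, 2020) or in the condition number (Argue et al., 2020). A single pervasive factor already makes the condition number of a stock covariance matrix of order at least $p$.

For stationary problems with finitely many actions, $O(\log\log T)$ revisions suffice for near-optimal regret (Cesa-Bianchi et al., 2013; Perchet et al., 2016). A fixed calendar of that kind cannot respond to a change between two revisions.

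We answer the question for sub-Gaussian returns with a constant covariance matrix and drifting means, with no condition on the eigenvalues. Our multiscale LPO (MLPO) strategy needs a bound $G$ on the gross exposure of the optimal portfolio, but not its turnover $V$. Its expected turnover is $O(V\log\log T)$, for any number of assets and however the covariance estimate fluctuates within its error bound. Apart from terms for the covariance error and a one-period delay, its expected loss is $O(\sigma\sqrt{TGV\log(pT)})$.

We prove matching lower bounds in the polynomial high-dimensional regime of Corollary 4.3. In that regime, allow the loss to be $\alpha$ times the minimax loss, where $\alpha$ lies between a large constant and a small power of $T$. The least possible worst-case turnover is then of order
$$V\log\Big(2+\frac{\log T}{\log\alpha}\Big).$$

Several ingredients have precedents. Zhao et al. (2014) estimate a difference of parameters directly by constrained $\ell_1$ minimization. Baby and Wang (2019) and Zhang et al. (2023) use wavelet decompositions in online tracking. The time grid in our lower bound is the one from batched bandits (Perchet et al., 2016), although we allow revisions at every date and bound their total size. What is new is a decomposition in which each time scale trades at most a constant times what the oracle trades, together with a proof that $\log\log T$ scales are enough.

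Section 2 sets out the model. Section 3 shows why rolling windows fail and gives lower bounds for all strategies. Section 4 constructs the MLPO strategy and states its oracle properties, and Section 5 concludes. Appendix A treats well-conditioned markets and sparse holdings. Appendix B contains the proofs.

## 2. The multiperiod mean-variance model

There are $p$ risky assets and $T\ge2$ periods. The excess gain per share in period $t$ is $R_t=\beta_t+\xi_t$. The means $\beta_t$ are deterministic and unknown. The $\xi_t$ are martingale differences with a positive definite conditional covariance matrix $\Sigma$. A strategy chooses the share holdings $u_t\in\mathbb R^p$ before seeing $R_t$, and may be randomized.

All sequences vanish for $t\le0$, and $(\Delta f)_t=f_t-f_{t-1}$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the entrywise norms and $\|x\|^2=x'\Sigma x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

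We use a time-additive mean-variance criterion of the kind studied by Gârleanu and Pedersen (2013), with unit risk aversion and a proportional cost $\tau\ge0$:
$$U_\tau(u)=\sum_{t=1}^T\Big(u_t'\beta_t-\tfrac12\|u_t\|^2\Big)-\tau\,\mathrm{TO}(u),\qquad \mathrm{TO}(u)=\sum_{t=1}^T|\Delta u_t|_1 .$$
Without costs, the optimal portfolio is $\eta_t=\Sigma^{-1}\beta_t$. Completing the square gives
$$U_0(\eta)-U_\tau(u)=\mathcal L(u)+\tau\,\mathrm{TO}(u),\qquad \mathcal L(u)=\tfrac12\sum_{t=1}^T\|u_t-\eta_t\|^2. \tag{1}$$
We call $\mathcal L$ the *loss* and $\mathrm{TO}$ the *turnover*. By (1), separate bounds on the two control net performance at all cost levels at once.

We impose three conditions.

- **(C1)** $\Sigma_{ii}\le\sigma^2$ and $\mathbb E[e^{\theta\xi_{t,i}}\mid\text{past}]\le e^{\theta^2\sigma^2/2}$ for all $t$, $i$ and real $\theta$.
- **(C2)** $\max_t|\eta_t|_1\le G$ and $\mathrm{TO}(\eta)\le V$, where $0<G\le V\le2TG$.
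- **(C3)** An estimate $\hat\Sigma_t$ is available at the end of period $t$, and $\mathbb P(\max_t|\hat\Sigma_t-\Sigma|_\infty>a)\le T^{-3}$.

The investor knows $\sigma$, $G$ and $a$. Given the bound on gross exposure, (C2) always holds with $V=\max\{G,\mathrm{TO}(\eta)\}$. The matrices $\hat\Sigma_t$ may be singular, and need not vary smoothly in $t$.

Two derived quantities will recur:
$$n_*=TG/V,\qquad \Lambda=\sigma G\sqrt{n_*}.$$
The first is the average time the oracle takes to trade an amount $G$. The second is a signal-to-noise ratio over that time.

Finally, $\mathrm{LP}_t(b,\lambda)$ denotes a measurably chosen solution of the linear program of Pun and Wong (2019):
$$\min_{x\in\mathbb R^p}|x|_1\quad\text{subject to}\quad|\hat\Sigma_tx-b|_\infty\le\lambda. \tag{2}$$

## 3. Pitfalls of repeated re-estimation

In this section the returns are independent, $R_t\sim N(\Sigma\eta_t,\Sigma)$, and the investor is told $\Sigma$, $G$ and $V$. Suprema are over the paths $\eta$ satisfying (C2).

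### 3.1. Rolling windows

At each date $t>n$, the rolling LPO strategy solves (2) with $b$ equal to the mean of the previous $n$ returns. Its turnover problem already appears with one asset.

**Proposition 3.1.** *Let $p=1$, $\Sigma=G=V=1$ and $T\ge4$. For every window $n\le T/2$ and every $\lambda\ge0$, the rolling LPO strategy satisfies*
$$\sup\mathbb E\,\mathcal L(u)\cdot\big(1+\sup\mathbb E\,\mathrm{TO}(u)\big)\ge cT .$$

A rolling LPO strategy with loss of order $\sqrt T$ therefore has turnover of order at least $\sqrt T$, while the oracle's is at most one.

### 3.2. Limits for every strategy

Most of this excess can be removed. The next theorem identifies the part that cannot.

**Theorem 3.2.** *Let $T$ exceed an absolute constant. Suppose that $p\ge T^2$, $G\le V\le TG$, $2\sigma^2GV\le T$ and $\Lambda^2\ge\log p$.*

1. *If $\Sigma=\sigma^2I$, every strategy has $\sup\mathbb E\,\mathcal L(u)\ge c\sigma\sqrt{TGV\log p}$.*
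2. *For each $\alpha\ge2$ there is a positive definite $\Sigma$ with $\Sigma_{ii}\le\sigma^2$ for which every strategy with $\sup\mathbb E\,\mathcal L(u)\le\alpha\sigma\sqrt{TGV}$ has*
$$\sup\mathbb E\,\mathrm{TO}(u)\ge cV\Big(\log\frac{\log\Lambda}{\log\alpha}-C\Big).$$

*If $V=G$, both statements hold with the suprema restricted to constant paths.*

Part 1 is the classical lower bound for an $\ell_1$ ball (Donoho and Johnstone, 1994), repeated over time. Part 2 uses a market with several layers of factors whose premia become detectable at widely separated dates. Each time a layer becomes detectable, a fixed fraction of the portfolio has to be exchanged, and waiting for the next layer loses too much.

## 4. A multiscale constrained $\ell_1$ minimization approach

If the true parameter is feasible for (2), the solution has no larger $\ell_1$ norm. When the parameter is a portfolio, this limits gross exposure. When it is a *trade*, this limits turnover. We therefore apply (2) to trades. Errors in estimated trades accumulate in the holdings, so each estimated trade is gradually unwound and replaced by a slower and more accurate estimate.

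**Filters.** Let $K=\lceil\log_2T\rceil$ and $\mathcal N=\{1,2,4,\dots,2^K\}$. For $N\in\mathcal N$, define an exponential moving average and a smoothed difference by
$$(E_Nf)_t=\Big(1-\frac1N\Big)(E_Nf)_{t-1}+\frac{f_t}{N},\qquad D_N=\Delta E_N^2 .$$
In particular $E_1=I$. For $L<M$ in $\mathcal N$, put
$$S_{L,M}=(M-L)\,E_M\big((1+\theta)I+(1-\theta)E_M\big),\qquad \theta=\frac{L-1}{M-1}.$$
Lemma B.1 shows that $S_{L,M}D_L=E_L^2-E_M^2$.

**Linear programs.** Set
$$\ell=\log\big(2pT^4(K+1)\big),\qquad \lambda_N=\sigma\sqrt{2\ell/N}+aG .$$
At the end of period $t$, compute for each $N\in\mathcal N$
$$\hat y_{N,t}=\mathrm{LP}_t\big((E_NR)_t,\lambda_N\big),\qquad \hat d_{N,t}=\mathrm{LP}_t\big((D_NR)_t,2\lambda_N/N\big). \tag{3}$$
These estimate the smoothed position $y_N=E_N\eta$ and the smoothed trade $d_N=D_N\eta$. As a safeguard, an estimate is set to zero if its program is infeasible, or if its $\ell_1$ norm exceeds $G$ (for $\hat y$) or $2G/N$ (for $\hat d$).

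**Time scales.** Fix $\alpha\ge2$ and put $q=\lceil\frac12\log_2\alpha\rceil$. Given a top scale $N\in\mathcal N$, define
$$k_0=0,\qquad k_{i+1}=\min\{k_i+q+\lfloor k_i/4\rfloor,\ \log_2N\},\qquad N_i=N2^{-k_i},$$
and stop at the first $J$ with $N_J=1$. The gaps between scales widen geometrically. This is affordable because little trading occurs over short intervals, so the errors made there are small.

**Strategy.** Define
$$\tilde u^N=E_N\hat y_N+\sum_{i=0}^{J-1}S_{N_{i+1},N_i}\,\hat d_{N_{i+1}} . \tag{4}$$
The *MLPO strategy with top scale $N$* holds $u_{t+1}=\tilde u^N_t$.

The programs also supply a lower confidence bound for $V$, which can be used to choose the top scale:
$$\hat V_t=\max_{L\in\mathcal N}\sum_{t'\le t}|\hat d_{L,t'}|_1,\qquad N(t)=\max\{N\in\mathcal N:\ N\hat V_t\le2TG\}.$$
The safeguard ensures that $N=1$ always qualifies. The *self-tuned MLPO strategy* holds $u_{t+1}=\tilde u_t^{N(t)}$. It solves $2(K+1)$ programs of the form (2) per period, and it uses neither $V$ nor $\tau$.

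### 4.1. Oracle properties

Write $\rho(\alpha)=\log(2+\log T/\log\alpha)$. For fixed $\alpha$, this is of order $\log\log T$.

**Theorem 4.1.** *Assume (C1)–(C3). The MLPO strategy with top scale $N$ satisfies*
$$\mathbb E\,\mathcal L(u)\le C\big(\alpha\lambda_NNV+\lambda_NTg+\sigma^2GV\big),\qquad \mathbb E\,\mathrm{TO}(u)\le C\big(\rho(\alpha)V+Tg/N\big),$$
*with $g=G$. If in addition $\Sigma\succeq\phi^2I$ and each $\eta_t$ has at most $s$ nonzero entries, the bounds also hold with $g=s\lambda_N/\phi^2$.*

In the sparse case the support may change over time, and no upper bound on the eigenvalues is needed. Suppose, for example, that $a=0$ and that $(Ts\sigma\sqrt\ell/(\phi^2V))^{2/3}$ lies in $[1,T]$. Taking $N$ of that order and $\alpha=2$ gives expected loss $O\big((\sigma^4\ell^2sTV^2/\phi^2)^{1/3}+\sigma^2GV\big)$ and expected turnover $O(V\log\log T)$.

Our main upper bound needs neither sparsity nor knowledge of $V$.

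**Theorem 4.2.** *Assume (C1)–(C3). The self-tuned MLPO strategy satisfies*
$$\mathbb E\,\mathrm{TO}(u)\le C\rho(\alpha)V$$
*and*
$$\mathbb E\,\mathcal L(u)\le C\alpha\Big(\sigma\sqrt{TGV\log(pT)}+aTG^2\log^2\frac{eV}{G}\Big)+C\sigma^2GV .$$

The turnover bound involves neither $p$, nor $\sigma$, nor $a$. The term $\sigma^2GV$ is the cost of reacting one period late, and it is dominated by the first term when $\sigma^2GV\le T$.

Up to logarithms, the remaining loss per period is $\sigma G/\sqrt{n_*}+aG^2$. This has the form of the stationary LPO rate of Pun and Wong (2019) with sample size $n_*$, even though the optimal portfolio may change substantially within $n_*$ periods.

Together with Theorem 3.2, this identifies the trade-off between loss and turnover.

**Corollary 4.3.** *Fix $\gamma\in(0,\frac12]$ and let $T$ be sufficiently large in terms of $\gamma$. Suppose that*
$$T^2\le p\le T^{1/\gamma},\qquad G\le V\le TG,\qquad 2\sigma^2GV\le T,\qquad \Lambda\ge T^\gamma .$$
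*Take worst cases over all Gaussian markets satisfying (C1) and (C2), with $\Sigma$ revealed to the investor. The minimax expected loss $\mathcal M$ is of order $\sigma\sqrt{TGV\log p}$.*

*Moreover, there is $c_\gamma>0$ such that, for $C\le\alpha\le T^{c_\gamma}$, the least worst-case expected turnover among strategies with worst-case expected loss at most $\alpha\mathcal M$ is of order*
$$V\log\Big(2+\frac{\log T}{\log\alpha}\Big).$$
*The self-tuned MLPO strategy attains this order.*

### 4.2. Limitations and future research

The true covariance matrix is constant in our model, and there are no portfolio constraints. The criterion is time-additive, whereas Pun and Wong (2019) also treat terminal variance with precommitment. Turnover is measured in shares, so it excludes the rebalancing needed to hold dollar weights fixed.

The lower bound on turnover uses highly correlated assets. The factor $\log\log T$ is unnecessary when the condition number is bounded and $V$ is known (Appendix A). We do not know whether it is necessary in the sparse case of Theorem 4.1. Our constants are not optimized, and we make no empirical claim.

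## 5. Conclusions

With a constant covariance matrix and drifting means, estimation noise forces very little trading. Applying the LPO program to trades at widely separated time scales keeps expected turnover within a factor $O(\log\log T)$ of the oracle's bound $V$, in any dimension. In the regime of Corollary 4.3 the same strategy attains the minimax loss, and the order of this factor cannot be improved.

## References

Argue, C.J., A. Gupta, G. Guruganesh. 2020. Dimension-Free Bounds for Chasing Convex Functions. *COLT*. arXiv:2005.14058.

Baby, D., Y.-X. Wang. 2019. Online Forecasting of Total-Variation-Bounded Sequences. *NeurIPS*.

Bansal, N., A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, C. Stein. 2015. A 2-Competitive Algorithm for Online Convex Optimization with Switching Costs. *APPROX/RANDOM*.

Cai, T.T., W.D. Liu. 2011. A Direct Estimation Approach to Sparse Linear Discriminant Analysis. *Journal of the American Statistical Association*. **106** 1566–1577.

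Candès, E., T. Tao. 2007. The Dantzig Selector: Statistical Estimation When $p$ Is Much Larger Than $n$. *The Annals of Statistics*. **35** 2313–2351.

Cesa-Bianchi, N., O. Dekel, O. Shamir. 2013. Online Learning with Switching Costs and Other Adaptive Adversaries. *NeurIPS*.

Cesa-Bianchi, N., P. Gaillard, G. Lugosi, G. Stoltz. 2012. Mirror Descent Meets Fixed Share (and Feels No Regret). *NeurIPS*.

DeMiguel, V., L. Garlappi, R. Uppal. 2009. Optimal Versus Naive Diversification: How Inefficient Is the 1/N Portfolio Strategy? *The Review of Financial Studies*. **22** 1915–1953.

Donoho, D.L., I.M. Johnstone. 1994. Minimax Risk over $\ell_p$-Balls for $\ell_q$-Error. *Probability Theory and Related Fields*. **99** 277–303.

Gârleanu, N., L.H. Pedersen. 2013. Dynamic Trading with Predictable Returns and Transaction Costs. *The Journal of Finance*. **68** 2309–2340.

Herbster, M., M.K. Warmuth. 2001. Tracking the Best Linear Predictor. *Journal of Machine Learning Research*. **1** 281–309.

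Kalai, A., S. Vempala. 2005. Efficient Algorithms for Online Decision Problems. *Journal of Computer and System Sciences*. **71** 291–307.

Olivares-Nadal, A.V., V. DeMiguel. 2018. A Robust Perspective on Transaction Costs in Portfolio Optimization. *Operations Research*. **66** 733–739.

Perchet, V., P. Rigollet, S. Chassang, E. Snowberg. 2016. Batched Bandit Problems. *The Annals of Statistics*. **44** 660–681.

Pun, C.S., H.Y. Wong. 2019. A Linear Programming Model for Selection of Sparse High-Dimensional Multiperiod Portfolios. *European Journal of Operational Research*. **273** 754–771.

Sellke, M. 2020. Chasing Convex Bodies Optimally. *SODA*.

Zhang, L., W. Jiang, S. Lu, T. Yang. 2021. Revisiting Smoothed Online Learning. *NeurIPS*. arXiv:2102.06933.

Zhang, Z., A. Cutkosky, I.Ch. Paschalidis. 2023. Unconstrained Dynamic Regret via Sparse Coding. *NeurIPS*.

Zhao, S.D., T.T. Cai, H. Li. 2014. Direct Estimation of Differential Networks. *Biometrika*. **101** 253–268.

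## Appendix A. Connections with well-conditioned markets and sparse portfolios

**Well-conditioned markets.** Bansal et al. (2015) give an online algorithm on the real line for nonnegative convex costs that are revealed before each move. Its total cost, including movement, is at most a constant times that of any path with the same starting point.

Suppose that $\mu I\preceq\Sigma\preceq\kappa\mu I$ and that some strategy has $\mathbb E\mathcal L(u)\le\mathcal B$, with $\mu,\mathcal B,V$ known. Apply that algorithm to each coordinate, with cost $x\mapsto\frac\mu2(x-u_{t,i})^2$ and a price $\mathcal B/V$ per unit of movement. Comparing its output $w$ with $\eta$ gives
$$\frac\mu2\sum_t|w_t-u_t|_2^2+\frac{\mathcal B}{V}\mathrm{TO}(w)\le C(\mathcal L(u)+\mathcal B).$$
Hence $\mathbb E\,\mathrm{TO}(w)\le CV$ and $\mathbb E\mathcal L(w)\le C\kappa\mathcal B$. Theorem 4.2 avoids the factor $\kappa$.

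**Sparse holdings.** The portfolio (4) combines many LP solutions and need not be sparse. It can be rounded to lots of size $h$ on a randomly shifted grid, as in Kalai and Vempala (2005). Draw independent uniform variables $Z_1,\dots,Z_p$ on $[0,1)$ once, and hold $h\lfloor u_{t,i}/h+Z_i\rfloor$ shares of asset $i$.

This rounding is unbiased and monotone, so it preserves expected turnover. Given $u$, each coordinate has variance at most $h|u_{t,i}|$ and is nonzero with probability at most $|u_{t,i}|/h$. By (B.8) below, rounding the self-tuned strategy adds at most $C\sigma^2hTG\log(eV/G)$ to its expected loss. The expected number of assets held, averaged over time, is at most $C(G/h)\log(eV/G)$, whatever $p$ is.

## Appendix B. All proofs of propositions and theorems

**Proof of Proposition 3.1.** With one asset, (2) soft-thresholds the window mean at $\lambda$.

Suppose first that $\lambda>1$, and take $\eta\equiv1$. For each $t>n$, the window mean is at most $1$ with probability $\frac12$, and then $u_t\le0$. Thus $\mathbb E\mathcal L\ge T/8$.

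Now let $\lambda\le1$, again with $\eta\equiv1$. Two consecutive windows share $n-1$ noise terms, whose sum is nonnegative with probability at least $\frac12$. If the two unshared terms $\xi,\xi'$ are also nonnegative, both window means are at least $\lambda$, and $|\Delta u_t|=|\xi-\xi'|/n$. By independence, $\mathbb E\,\mathrm{TO}\ge c(T-n-1)/n\ge cT/n$.

Next take $\eta_t=\mathbf 1\{t>n\}$. On at least $n/2$ dates after the jump, the window mean has expectation at most $\frac12$. On each such date $u_t\le\frac12$ with probability at least $\frac12$, so $\mathbb E\mathcal L\ge n/32$. Multiplying the last two bounds proves the claim. $\square$

**Proof of Theorem 3.2.** By rescaling returns and holdings, assume $\sigma=1$. Let $n$ be the largest power of two not exceeding $n_*$, and put $Q=\lfloor(V/G+1)/2\rfloor$ and $\Lambda_n=G\sqrt n$. Then
$$\frac V{3G}\le Q\le\frac VG,\qquad \frac T6\le Qn\le T,\qquad \sqrt{TGV}\le5QG\sqrt n,\qquad \frac\Lambda{\sqrt2}\le\Lambda_n\le\min\{\Lambda,n\}.$$
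The bound $\Lambda_n\le n$ follows from $2GV\le T$.

Divide the first $Qn$ dates into $Q$ episodes of length $n$. Within each episode, $\eta_t$ will be constant with $\ell_1$ norm $G$, and it will be drawn independently across episodes. The last value is kept until $T$. Then $\mathrm{TO}(\eta)\le(2Q-1)G\le V$, and the path is constant if $V=G$. Expectations below include this prior.

*Part 1.* Since $T$ is large, $\log p\ge16$. Let $k=\lceil4\Lambda_n/\sqrt{\log p}\rceil$, so that $k\le T\le\sqrt p$ and $k\le5\Lambda/\sqrt{\log p}$. Form $k$ disjoint groups of $\lfloor p/k\rfloor\ge p^{1/3}$ assets. In each group, independently, give weight $G/k$ to one uniformly chosen asset.

The mutual information between one such choice and the data available during its episode is at most $nG^2/(2k^2)\le(\log p)/32$. By Fano's inequality, every rule for identifying the chosen asset errs with probability at least $\frac12$. Consider the rule that picks the candidate nearest to $u_t$. When it errs, the squared error of $u_t$ within that group is at least $G^2/(2k^2)$. Hence
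$$\mathbb E\|u_t-\eta_t\|^2\ge\frac{G^2}{4k}\ge\frac{G}{20}\sqrt{\frac{\log p}{n_*}}.$$
Summing over $Qn\ge T/6$ dates proves part 1.

*Part 2: the time grid.* Let $B$ be the least power of two with $B\ge2^{12}\alpha$. Let $J$ be the largest positive integer with $B^{2^{J+1}}\le\Lambda_n$. If there is none, then $\log\Lambda/\log\alpha$ is bounded, and the claim is trivial for large $C$. Otherwise $J\ge\log_2(\log\Lambda/\log\alpha)-C$. Put
$$H_j=nB^{\,2-2^{J+2-j}},\qquad j=1,\dots,J+1.$$
These are powers of two, with $H_{J+1}=n$ and $H_{j+1}=B\sqrt{nH_j}\ge BH_j$. Also $H_1\ge n/\Lambda_n$, so $H_1\ge1$ and $G^2H_1\ge1$.

*The market.* For $j\le J$, let $m_j$ be the power of two in $[G\sqrt{H_j},2G\sqrt{H_j})$, and let $m=m_J\le n$. For each level $j$, partition $\{1,\dots,m\}$ into $m_j$ equal groups, and let $v_j(i)$ be the group containing $i$. Assign orthonormal vectors $f_v$ to the groups, treating groups of different levels as distinct.

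Index assets by pairs $(i,\omega)$ with $i\le m$ and $\omega\in\{\pm1\}^J$. Asset $(i,\omega)$ has the loading vector
$$\delta\sum_{j=1}^J\omega_jf_{v_j(i)},\qquad\delta^2=\frac1{8J}.$$
This uses $m2^J\le T^2\le p$ assets. The others have zero loadings. Let $A$ be the matrix whose columns are the loadings, and put $\Sigma=A'A+\varepsilon I$ with $\varepsilon=1/(8\Lambda_n^2)$. Then $\Sigma$ is positive definite and $\Sigma_{ii}\le1$.

In each episode, draw independent uniform signs $\zeta_v$. For each $i\le m$, let $\eta$ hold $G/m$ shares of the asset $(i,\omega)$ with $\omega_j=\zeta_{v_j(i)}$. For a group $v$ of level $j$,
$$f_v'A\eta=\zeta_vh_j,\qquad h_j=\frac{\delta G}{m_j}\in\Big(\frac{\delta}{2\sqrt{H_j}},\frac{\delta}{\sqrt{H_j}}\Big].$$

*Level $j$ is not yet identified at date $H_j$.* Fix an episode, number its dates $1,\dots,n$, and write $X_t^v=f_v'Au_t$. Flipping a sign $\zeta_v$ of level $j$ changes $\eta$ by a vector $x$ with $\|x\|^2\le4h_j^2+4\varepsilon G^2$. Given all other signs, the two laws of the data before date $H_j$ therefore have Kullback–Leibler divergence at most
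$$\tfrac12H_j\|x\|^2\le2\delta^2+2\varepsilon\Lambda_n^2\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Since $|X-h_j|+|X+h_j|\ge2h_j$ for every real $X$, it follows that
$$\mathbb E|X^v_{H_j}-\zeta_vh_j|\ge h_j/2. \tag{B.1}$$

*Each level forces trading.* Let $\mathrm{TO}_j$ be the turnover on the dates $H_j<t\le H_{j+1}$. Each asset loads on at most one factor of level $j$, with magnitude $\delta$. For every such date $t$, therefore,
$$\mathrm{TO}_j\ge|u_t-u_{H_j}|_1\ge\frac1\delta\sum_{v\text{ of level }j}|X_t^v-X^v_{H_j}| .$$
Use the triangle inequality, (B.1), and $|z|\le h_j/4+z^2/h_j$ with $z=X_t^v-\zeta_vh_j$. As $m_jh_j=\delta G$, this gives
$$\mathbb E\,\mathrm{TO}_j\ge\frac G4-\frac{\mathbb E\|u_t-\eta_t\|^2}{\delta h_j}.$$
Moreover,
$$\delta h_j(H_{j+1}-H_j)\ge\frac{\delta^2}{2\sqrt{H_j}}\cdot\frac{B\sqrt{nH_j}}2=\frac{B\sqrt n}{32J}.$$
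Average over $t$, and then sum over levels and episodes, whose date ranges are disjoint:
$$\mathbb E\,\mathrm{TO}(u)\ge\frac{JQG}4-\frac{64J\,\mathbb E\mathcal L(u)}{B\sqrt n}.$$
By assumption $\mathbb E\mathcal L(u)\le5\alpha QG\sqrt n$, and $320\alpha/B\le\frac18$. Hence $\mathbb E\,\mathrm{TO}(u)\ge JQG/8\ge JV/24$. $\square$

The upper bounds require three lemmas. For a causal convolution filter $F$, let $\|F\|_*$ be the sum of the absolute values of its coefficients. Such filters commute, and $\|\cdot\|_*$ is submultiplicative. For any norm $|\cdot|$ on $\mathbb R^p$ and any date $t'$,
$$\max_{t\le t'}|(Ff)_t|\le\|F\|_*\max_{t\le t'}|f_t|,\qquad\sum_{t\le t'}|(Ff)_t|\le\|F\|_*\sum_{t\le t'}|f_t| .$$
We also use $\|x\|^2\le|\Sigma x|_\infty|x|_1$ repeatedly.

**Lemma B.1.** *We have $\|E_N\|_*=1$ and $\|\Delta E_N\|_*=2/N$. For $L<M$,*
$$\|S_{L,M}\|_*=2(M-L),\qquad\|\Delta S_{L,M}\|_*\le4,\qquad S_{L,M}D_L=E_L^2-E_M^2 .$$

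*Proof.* The coefficients of $E_N$ are $N^{-1}(1-1/N)^j$ for $j\ge0$. They sum to one and decrease from $1/N$ to zero. Since $0\le\theta<1$, all the norm statements follow.

Next, $E_N=(I+(N-1)\Delta)^{-1}$. This gives
$$E_L-E_M=(M-L)\Delta E_LE_M,\qquad E_M=E_L(\theta I+(1-\theta)E_M).$$
Substitute these into $(E_L-E_M)(E_L+E_M)$. $\square$

**Lemma B.2.** *Assume (C1)–(C3). There is an event $\mathcal E$ of probability at least $1-2T^{-3}$ on which, for all $N\in\mathcal N$ and $t\le T$,*
$$|\hat y_{N,t}|_1\le|y_{N,t}|_1\le G,\qquad|\Sigma(\hat y_{N,t}-y_{N,t})|_\infty\le2\lambda_N,$$
$$|\hat d_{N,t}|_1\le|d_{N,t}|_1\le2G/N,\qquad|\Sigma(\hat d_{N,t}-d_{N,t})|_\infty\le4\lambda_N/N .$$
*In addition, $\sum_t|d_{N,t}|_1\le V$.*

*Proof.* The bounds on $y_N$ and $d_N$ follow from Lemma B.1 and $d_N=E_N^2\Delta\eta=(\Delta E_N)E_N\eta$.

The squared coefficients of $E_N$ sum to $1/(2N-1)\le1/N$. By (C1) and Chernoff's bound, each coordinate of $(E_N\xi)_t$ exceeds $\nu_N=\sigma\sqrt{2\ell/N}$ in absolute value with probability at most $2e^{-\ell}$. Let $\mathcal E$ be the event that this never happens and that $\max_t|\hat\Sigma_t-\Sigma|_\infty\le a$. A union bound and (C3) give the stated probability. On $\mathcal E$ we also have $|(D_N\xi)_t|_\infty\le2\nu_N/N$.

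Since $E_NR=\Sigma y_N+E_N\xi$, on $\mathcal E$ we have $|\hat\Sigma_ty_{N,t}-(E_NR)_t|_\infty\le aG+\nu_N=\lambda_N$. Thus $y_{N,t}$ is feasible. It follows that $|\hat y_{N,t}|_1\le|y_{N,t}|_1$ and that the safeguard is inactive. The triangle inequality then gives
$$|\Sigma(\hat y_{N,t}-y_{N,t})|_\infty\le aG+\lambda_N+\nu_N=2\lambda_N .$$
The same argument applies to $\hat d$, with $G$, $\nu_N$ and $\lambda_N$ multiplied by $2/N$. $\square$

**Lemma B.3.** *For every top scale $N$, we have $J\le C\rho(\alpha)$ and*
$$\sum_{i=0}^{J-1}\Big(\lambda_{N_{i+1}}\frac{N_i^2}{N_{i+1}}\Big)^{1/2}\le C(\alpha\lambda_NN)^{1/2}.$$

*Proof.* We have $q+\lfloor k/4\rfloor\ge\max\{q,k/4\}\ge(k+4q)/8$. Each step except possibly the last therefore multiplies $k_i+4q$ by at least $9/8$. Hence $(9/8)^{J-1}\le1+K/(4q)\le1+\log T/\log\alpha$, which bounds $J$.

Write $r=k_{i+1}-k_i\le q+k_i/4$. Then $\lambda_{N_{i+1}}\le\lambda_N2^{(k_i+r)/2}$ and $N_i^2/N_{i+1}=N2^{r-k_i}$. Their product is at most
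$$\lambda_NN2^{3r/2-k_i/2}\le\lambda_NN2^{3q/2}2^{-k_i/8}\le3\alpha\lambda_NN2^{-k_i/8}.$$
The $k_i$ are distinct nonnegative integers, so the square roots are dominated by a geometric series. $\square$

**Two reductions.** Let $\tilde u_t=u_{t+1}$ for either version of the strategy.

First, it suffices to work on $\mathcal E$. The ratios $N_i/N_{i+1}$ are at least two and have product $N\le2T$, so their sum is at most $2T$. By the safeguard and (4), we always have
$$|\tilde u_t|_1\le G+4G\sum_iN_i/N_{i+1}\le9TG .$$
Thus $\mathcal L\le C\sigma^2G^2T^3$ and $\mathrm{TO}\le CGT^2$. The complement of $\mathcal E$ therefore contributes at most $C\sigma^2GV$ to the expected loss and $CV$ to the expected turnover.

Second, $\|\Delta\eta_t\|^2\le\sigma^2|\Delta\eta_t|_1^2\le2\sigma^2G|\Delta\eta_t|_1$. Hence
$$\mathcal L(u)\le\sum_t\|\tilde u_t-\eta_t\|^2+2\sigma^2GV,\qquad\mathrm{TO}(u)\le\mathrm{TO}(\tilde u). \tag{B.2}$$

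**Proof of Theorem 4.1.** Work on $\mathcal E$. By Lemma B.1, the right side of (4) telescopes to $\eta$ when the estimates are replaced by their targets. Hence
$$\tilde u^N-\eta=E_Ne+\sum_{i=0}^{J-1}e^i,\qquad e=\hat y_N-y_N,\qquad e^i=S_{N_{i+1},N_i}(\hat d_{N_{i+1}}-d_{N_{i+1}}). \tag{B.3}$$

*The trade terms.* Lemmas B.1 and B.2 give
$$|\Sigma e^i_t|_\infty\le8\lambda_{N_{i+1}}\frac{N_i}{N_{i+1}},\qquad\sum_t|e^i_t|_1\le4N_iV. \tag{B.4}$$
Thus $\sum_t\|e_t^i\|^2\le32V\lambda_{N_{i+1}}N_i^2/N_{i+1}$. By Minkowski's inequality and Lemma B.3,
$$\sum_t\Big\|\sum_ie_t^i\Big\|^2\le C\alpha\lambda_NNV .$$
Each of the $J$ trade terms in (4) has turnover at most $4\sum_t|\hat d_{N_{i+1},t}|_1\le4V$.

*The position term.* We claim that
$$\sum_t|e_t|_1\le8Tg+4NV. \tag{B.5}$$
For $g=G$, this follows from $|e_t|_1\le2G$.

In the sparse case, let $S$ be the support of $\eta_t$. The inequality $|\hat y_{N,t}|_1\le|y_{N,t}|_1$ implies
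$$|e_t|_1\le2|(e_t)_S|_1+2|y_{N,t}-\eta_t|_1 .$$
Also $|(e_t)_S|_1\le\sqrt s\,\|e_t\|/\phi\le\sqrt{2s\lambda_N|e_t|_1}/\phi$, and so $2|(e_t)_S|_1\le\frac12|e_t|_1+4s\lambda_N/\phi^2$. Therefore
$$|e_t|_1\le8s\lambda_N/\phi^2+4|y_{N,t}-\eta_t|_1 .$$
Since $\eta-y_N=(N-1)E_N\Delta\eta$, summing over $t$ proves (B.5).

From (B.5) and $|\Sigma(E_Ne)_t|_\infty\le2\lambda_N$, we obtain $\sum_t\|(E_Ne)_t\|^2\le C\lambda_N(Tg+NV)$. Finally,
$$\mathrm{TO}(E_N\hat y_N)\le\mathrm{TO}(E_N^2\eta)+\frac2N\sum_t|e_t|_1\le C\Big(V+\frac{Tg}N\Big).$$
Combining these bounds with (B.2) and $J\le C\rho(\alpha)$ proves the theorem. $\square$

**Proof of Theorem 4.2.** Work on $\mathcal E$. Then $\hat V_t\le V$ by Lemma B.2. The scale $N(t)$ is nonincreasing in $t$. It is at least $n_*$, because either $N(t)=2^K\ge T\ge n_*$ or $2N(t)\hat V_t>2TG$.

For each scale $N$ that is used, let $t_N$ be the last date on which it is used. Then
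$$\hat V_{t_N}\le2TG/N. \tag{B.6}$$
At most $C\log(eV/G)$ elements of $\mathcal N$ are at least $n_*$.

*Turnover.* By Lemma B.1 and (B.6), the turnover of $\tilde u^N$ on the dates $1,\dots,t_N$ is at most
$$2TG/N+4J\hat V_{t_N}\le C\rho(\alpha)TG/N .$$
The same quantity bounds $|\tilde u_t^N|_1$ for $t\le t_N$. It therefore also bounds the cost of building the position $\tilde u^N$ when scale $N$ is adopted, and of liquidating it when that scale is abandoned. Summing over dyadic $N\ge n_*$ gives $\mathrm{TO}(\tilde u)\le C\rho(\alpha)TG/n_*=C\rho(\alpha)V$.

*Loss: the part due to undetected trades.* The difficulty is that $\hat V_t$ may be far below $V$, so that the top scale is too long for Theorem 4.1 to apply usefully. We compare (4) with the estimates at all dyadic scales. For $P\in\mathcal N$ with $P<2^K$, put
$$w_P=S_{P,2P}(\hat d_P-d_P),\qquad W_t=\sum_P\|w_{P,t}\| .$$
By Lemmas B.1 and B.2,
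$$|\Sigma w_{P,t}|_\infty\le8\lambda_P,\qquad\sum_t|w_{P,t}|_1\le4\min\{PV,2TG\}\le8TG\min\{P/n_*,1\}.$$
Minkowski's inequality gives
$$\Big(\sum_tW_t^2\Big)^{1/2}\le8\sum_P\big(TG\lambda_P\min\{P/n_*,1\}\big)^{1/2}.$$
Split $\lambda_P$ into its two summands. The terms coming from $\sigma\sqrt{2\ell/P}$ decay geometrically on both sides of $P=n_*$. Those coming from $aG$ decay geometrically below $n_*$ and are constant above it. Hence
$$\sum_tW_t^2\le CTG\Big(\sigma\sqrt{\ell/n_*}+aG\log^2\frac{eV}G\Big). \tag{B.7}$$

*Loss: the part due to detected trades.* Fix a scale $N$ that is used. Consider the term $e^i$ of (B.3), and write $L=N_{i+1}$ and $M=N_i$. By Lemma B.1, $S_{L,M}d_L=\sum_{L\le P<M}S_{P,2P}d_P$. Therefore
$$e^i=z^i+\sum_{L\le P<M}w_P,\qquad z^i=S_{L,M}\hat d_L-\sum_{L\le P<M}S_{P,2P}\hat d_P .$$
The sequence $z^i$ involves only estimated trades, so (B.6) gives
$$\sum_{t\le t_N}|z_t^i|_1\le\Big(2M+\sum_{P<M}2P\Big)\hat V_{t_N}\le\frac{8MTG}N .$$
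Take the $\Sigma$-inner product of the decomposition with $e^i_t$:
$$\|e_t^i\|^2\le|\Sigma e_t^i|_\infty|z_t^i|_1+\|e^i_t\|\sum_{L\le P<M}\|w_{P,t}\| .$$
It follows that
$$\|e_t^i\|\le\big(|\Sigma e_t^i|_\infty|z_t^i|_1\big)^{1/2}+\sum_{L\le P<M}\|w_{P,t}\| .$$
Different indices $i$ use disjoint ranges of $P$. By (B.3), we conclude that $\|\tilde u^N_t-\eta_t\|\le Y^N_t+W_t$, where
$$Y_t^N=\|(E_Ne)_t\|+\sum_i\big(|\Sigma e_t^i|_\infty|z_t^i|_1\big)^{1/2}.$$
We have $\|(E_Ne)_t\|^2\le4\lambda_NG$. By the first bound in (B.4),
$$\sum_{t\le t_N}|\Sigma e_t^i|_\infty|z_t^i|_1\le\frac{64TG}N\,\lambda_{N_{i+1}}\frac{N_i^2}{N_{i+1}} .$$
Minkowski's inequality and Lemma B.3 now give $\sum_{t\le t_N}(Y_t^N)^2\le C\alpha TG\lambda_N$.

*Conclusion.* The sequence $W_t$ does not depend on the top scale. Hence
$$\sum_t\|\tilde u_t-\eta_t\|^2\le2\sum_tW_t^2+C\alpha TG\sum_{N\in\mathcal N,\,N\ge n_*}\lambda_N .$$
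The last sum is at most $C\sigma\sqrt{\ell/n_*}+CaG\log(eV/G)$. Since $TG/\sqrt{n_*}=\sqrt{TGV}$ and $\ell\le C\log(pT)$, the theorem follows from (B.7) and (B.2).

We also record the bound used in Appendix A. By (4) and (B.6),
$$\sum_{t\le t_N}|\tilde u^N_t|_1\le TG+\sum_i2N_i\cdot\frac{2TG}N\le9TG .$$
Summing over the scales used, and using $|\tilde u_t|_1\le9TG$ off $\mathcal E$, we obtain
$$\mathbb E\sum_t|u_t|_1\le CTG\log(eV/G). \tag{B.8}$$
$\square$

**Proof of Corollary 4.3.** Here $a=0$, $\log(pT)\le2\log p$ and $\sigma^2GV\le\sigma\sqrt{TGV}$. For large $T$ we also have $\Lambda^2\ge\log p$. Part 1 of Theorem 3.2 and Theorem 4.2 then give the order of $\mathcal M$.

They also show that the self-tuned strategy with parameter $\alpha'$ has expected loss at most $C_1\alpha'\mathcal M$, for an absolute constant $C_1\ge2$. For $\alpha\ge C_1^2$, take $\alpha'=\alpha/C_1\ge\sqrt\alpha$. The expected turnover is then at most $C\rho(\alpha')V\le C\rho(\alpha)V$.

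Conversely, a strategy with worst-case expected loss at most $\alpha\mathcal M$ satisfies the hypothesis of part 2 of Theorem 3.2 with $\alpha''=C\alpha\sqrt{\log p}$. Put $x=\log T/\log\alpha$, which lies in $[1,\log T]$. For large $T$ we have $\log\alpha''\le2\max\{\log\alpha,\sqrt{\log T}\}$, and so
$$\frac{\log\Lambda}{\log\alpha''}\ge\frac\gamma2\min\{x,\sqrt{\log T}\}\ge\frac\gamma2\sqrt x .$$
The worst-case expected turnover is therefore at least $cV(\frac12\log x-C_\gamma)$, where $C_\gamma$ depends only on $\gamma$. This is at least $cV\log(2+x)$ whenever $x\ge1/c_\gamma$, for a sufficiently small $c_\gamma>0$. $\square$
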